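\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Frozen CMS models with start on the boundary]{A short proof of existence and uniqueness for frozen
Calogero-Moser-Sutherland particle models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass[2020]{Primary 34A12; Secondary 60J60, 82C22}
\keywords{Calogero-Moser-Sutherland models, freezing limit, Weyl chambers, singular initial value problems.}

\begin{abstract}
The freezing limits of multivariate Bessel processes solve ODEs which are singular on the walls of a Weyl chamber.
For the root systems of types A, B, and D with positive multiplicities, Voit and Woerner proved that exactly one
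solution starts at each point of the closed chamber and lies in the open chamber for all $t>0$.
We give a short elementary proof which covers all root systems with positive multiplicities at once.
The main step is a bound for the speed of a solution which does not depend on the starting point.
It follows from one application of the Cauchy-Schwarz inequality.
\end{abstract}

\maketitle

\section{Introduction}

Multivariate Bessel processes model $N$ diffusing particles of Calogero-Moser-Sutherland type which repel each other.
When the coupling constants tend to infinity, the noise disappears after a rescaling, and the motion is governed
by an ordinary differential equation (ODE); see \cite{AV, VW1} for the corresponding limit theorems.

We first recall the form of this ODE. Let $R_+\subset\mathbb R^N$ be the set of positive roots of a root system,
and let $k_\alpha>0$ ($\alpha\in R_+$) be multiplicities. The open Weyl chamber and its closure are
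\begin{align*}
W&:=\{x\in\mathbb R^N:\ \ip{\alpha}{x}>0 \ \text{ for all } \alpha\in R_+\},\\
C&:=\{x\in\mathbb R^N:\ \ip{\alpha}{x}\ge0 \ \text{ for all } \alpha\in R_+\}.
\end{align*}
With the weight $w(x):=\prod_{\alpha\in R_+}\ip{\alpha}{x}^{2k_\alpha}$, the ODE on $W$ reads
\begin{equation}\label{ode}
\dot x(t)=H(x(t)), \qquad
H(x):=\frac12\nabla\ln w(x)=\sum_{\alpha\in R_+}k_\alpha\frac{\alpha}{\ip{\alpha}{x}}.
\end{equation}
The field $H$ blows up at $\partial C$, where particles collide. Nevertheless, Voit and Woerner
\cite[Theorems 2.8, 3.7, 4.6]{VW2} showed for the root systems $A_{N-1}$, $B_N$, and $D_N$ that each $x_0\in C$ is the
starting point of a unique continuous curve which lies in $W$ and solves (\ref{ode}) for all $t>0$.

The proof in \cite{VW2} treats the three types in turn. It takes the case $x_0\in W$ from \cite{AV} and linearizes
(\ref{ode}) by elementary symmetric polynomials. That solutions leave the boundary is then shown by means of the
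discriminant, a scaling argument, and special solutions built from the zeros of Hermite and Laguerre polynomials.
Symmetric polynomials are also used for the related stochastic equations in \cite{GM, M}.
Two other approaches are available. In type A, (\ref{ode}) is the motion of the zeros of a polynomial under the
backward heat flow, and one can invoke the fact that this flow turns real zeros into real and simple ones;
see \cite{CSV} and \cite{V}, where a heat equation for type B is given as well.
For all types, one can apply Br\'ezis' theory \cite{B} of maximal monotone operators, including its smoothing theorem
for subdifferentials, to the convex function $-\frac12\ln w$; see \cite{CL, D} for the stochastic counterpart.

The purpose of this note is a proof which needs none of these tools. We show directly that every solution satisfies
\begin{equation}\label{speed-intro}
\|\dot x(t)\|^2\le\frac{\gamma}{2t} \qquad\text{with}\qquad \gamma:=\sum_{\alpha\in R_+}k_\alpha .
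\end{equation}
As $\|H\|$ is large near the walls, this keeps a solution at a distance of order at least $\sqrt t$ from $\partial C$,
wherever it starts. Hence solutions with start in $W$ exist for all times, and their limits lie in $W$ for $t>0$.
Apart from calculus, we only use the local existence and continuation theorem for smooth ODEs.

The ingredients have well-known precedents. The contraction property in Lemma \ref{contraction} is standard for
convex potentials and appears for types A and B in \cite[Lemmas 2.5, 3.5]{V}. The extension of a contracting flow
to the closure of its domain follows the pattern of \cite{B}; see also \cite[Section 4.3]{AGZ} for the approximation
of boundary starting points. Testing the drift against an interior direction as in (\ref{wall}) is a form of a device
used in \cite{CL, D}. The inequality behind (\ref{speed-intro}) is the bound for the parameter of a logarithmic
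barrier \cite{NN}, or $(0,\gamma)$-convexity in the language of \cite{EKS}. It is applied here as in the proof of the
concavity of the entropy power \cite{Vi}, with $\|\dot x\|^2$ in the role of the Fisher information.
In type A, the resulting estimate is the finite free Stam inequality of \cite{GSS} with one Hermite factor; see also
\cite{CM} for the decrease of a rectangular Fisher information. Our contribution is the observation that this one
estimate settles the boundary problem. None of the results just quoted is used in the proofs.

Section 2 contains the complete proof for arbitrary root systems. In Section 3 we read off the theorems of \cite{VW2}
for the types A, B, and D, and we treat the limiting case of type B in which one multiplicity vanishes.

\section{Arbitrary root systems}

No reflection symmetry is needed in this section: $R_+$ may be any finite nonempty subset of $\mathbb R^N$ with
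$W\ne\emptyset$, and the numbers $k_\alpha>0$ are arbitrary. All sums run over $\alpha\in R_+$.
For $0<T\le\infty$, a \emph{solution on} $[0,T[$ is a continuous function $x:[0,T[\to C$ which, on $]0,T[$, takes
values in $W$, is differentiable, and satisfies (\ref{ode}). Since $H$ is smooth on $W$, solutions are smooth on $]0,T[$.

We fix a unit vector $v\in W$. For $x\in W$, all terms of the sum $\ip{H(x)}{v}$ are positive. Therefore,
\begin{equation}\label{wall}
0<k_\alpha\frac{\ip{\alpha}{v}}{\ip{\alpha}{x}}\le\ip{H(x)}{v}\le\|H(x)\| \qquad(x\in W,\ \alpha\in R_+).
\end{equation}

We begin with the contraction property.

\begin{lemma}\label{contraction}
Any two solutions $x,y$ on $[0,T[$ satisfy $\|x(t)-y(t)\|\le\|x(0)-y(0)\|$ for $0\le t<T$.
\end{lemma}

\begin{proof}
The function $\|x-y\|^2$ is continuous on $[0,T[$, and on $]0,T[$,
\[
\frac12\frac{d}{dt}\|x-y\|^2=\ip{H(x)-H(y)}{x-y}
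=-\sum_\alpha k_\alpha\frac{\ip{\alpha}{x-y}^2}{\ip{\alpha}{x}\ip{\alpha}{y}}\le0. \qedhere
\]
\end{proof}

We next bound the speed, and with it the distance from the walls.

\begin{lemma}\label{speed}
Put $c_\alpha:=k_\alpha\ip{\alpha}{v}\sqrt{2/\gamma}>0$. Each solution $x$ on $[0,T[$ satisfies
\[
\|\dot x(t)\|\le\sqrt{\frac{\gamma}{2t}} \qquad\text{and}\qquad \ip{\alpha}{x(t)}\ge c_\alpha\sqrt t
\qquad(0<t<T,\ \alpha\in R_+).
\]
\end{lemma}

\begin{proof}
On $]0,T[$ let $f:=\|\dot x\|^2$ and $q_\alpha:=\ip{\alpha}{\dot x}/\ip{\alpha}{x}$. By (\ref{wall}), $f>0$.
The ODE and its derivative are
\[
\dot x=\sum_\alpha k_\alpha\frac{\alpha}{\ip{\alpha}{x}},\qquad
\ddot x=-\sum_\alpha k_\alpha q_\alpha\frac{\alpha}{\ip{\alpha}{x}}.
\]
Taking scalar products with $\dot x$, we obtain
\[
f=\sum_\alpha k_\alpha q_\alpha,\qquad \dot f=-2\sum_\alpha k_\alpha q_\alpha^2.
\]
The Cauchy-Schwarz inequality now gives $f^2\le\gamma\sum_\alpha k_\alpha q_\alpha^2=-\gamma\dot f/2$, that is,
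$\frac{d}{dt}(1/f)\ge2/\gamma$. Hence $1/f(t)\ge2(t-s)/\gamma$ for $0<s<t$, and $s\downarrow0$ yields the first
estimate. The second one follows from the first and (\ref{wall}).
\end{proof}

These two lemmas lead to the main result.

\begin{theorem}\label{main}
Let $R_+\subset\mathbb R^N$ be finite and nonempty with $W\neq\emptyset$, and let $k_\alpha>0$ for $\alpha\in R_+$.
Then for each $x_0\in C$ there is exactly one continuous function $x:[0,\infty[\to C$ with $x(0)=x_0$ which lies in
$W$ and satisfies (\ref{ode}) for all $t>0$.
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{contraction}.

Let first $x_0\in W$. As $H$ is smooth on the open set $W$, there is a maximal solution $x:[0,T[\to W$ with start in
$x_0$, and if $T<\infty$, then $x(t)$ leaves every compact subset of $W$ as $t\uparrow T$.
But for $T<\infty$ and $T/2\le t<T$, Lemma \ref{speed} shows that $\|x(t)-x_0\|\le\sqrt{2\gamma T}$ and
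$\ip{\alpha}{x(t)}\ge c_\alpha\sqrt{T/2}$ for all $\alpha$. These conditions define a compact subset of $W$.
Thus $T=\infty$.

Now let $x_0\in C$, and let $x^{(n)}$ be the solution on $[0,\infty[$ with start in $x_0+v/n\in W$.
By Lemma \ref{contraction}, the $x^{(n)}$ converge uniformly to a continuous function $x$ with $x(0)=x_0$.
Let $0<s<t$. By Lemma \ref{speed}, all $x^{(n)}$, and hence $x$, map $[s,t]$ into the closed set
\[
\{y\in\mathbb R^N:\ \ip{\alpha}{y}\ge c_\alpha\sqrt s\ \text{ for all }\alpha\in R_+\}\subset W,
\]
on which $H$ is bounded and continuous. We may therefore pass to the limit in
\[
x^{(n)}(t)-x^{(n)}(s)=\int_s^tH(x^{(n)}(r))\,dr .
\]
So $x$ lies in $W$ and satisfies (\ref{ode}) for all $t>0$.
\end{proof}

The constant in (\ref{speed-intro}) cannot be improved, as the start in the origin shows.

\begin{example}
Let $x$ be the solution with $x(0)=0$. For $c>0$, $t\mapsto x(ct)/\sqrt c$ is a solution with the same start.
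Uniqueness gives $x(t)=\sqrt t\,y$ with $y:=x(1)\in W$. Then $H(y)=y/2$ and $\|y\|^2=2\ip{H(y)}{y}=2\gamma$,
so that $\|\dot x(t)\|^2=\gamma/(2t)$ for all $t>0$.

Moreover, by Lemma \ref{contraction}, each solution $\tilde x$ on $[0,\infty[$ satisfies
$\|\tilde x(t)-\sqrt t\,y\|\le\|\tilde x(0)\|$. In particular, $\tilde x(t)/\|\tilde x(t)\|\to y/\|y\|$ for
$t\to\infty$; compare the stability results in \cite{VW2, V}.
\end{example}

The speed bound also shows that every trajectory comes from the boundary, as in \cite[Lemma 2.9]{VW2}.

\begin{corollary}
In the setting of Theorem \ref{main}, let $x:\,]t_0,\infty[\to W$ be the maximal integral curve of $H$ with
$x(0)=x_0\in W$. Then $t_0>-\infty$, and $x(t)$ tends to a point of $\partial C$ as $t\downarrow t_0$.
\end{corollary}

\begin{proof}
Lemma \ref{speed}, applied to $x(s+\cdot)$, gives $\|\dot x(t)\|^2\le\gamma/(2(t-s))$ for $t_0<s<t$.
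As $\dot x(0)\ne0$ by (\ref{wall}), $t_0$ is finite. Letting $s\downarrow t_0$, we see that $\|\dot x\|$ is
integrable near $t_0$. Hence the limit exists in $C$. By maximality, it is not in $W$.
\end{proof}

\section{The root systems $A_{N-1}$, $B_N$, and $D_N$}

Let $N\ge2$, and let $e_1,\ldots,e_N$ be the standard basis of $\mathbb R^N$. In the following ODEs, $i=1,\ldots,N$.

For $A_{N-1}$ we take the roots $e_i-e_j$ ($i<j$) with multiplicity $1$. Then $\gamma=N(N-1)/2$, and (\ref{ode}) becomes
\begin{equation}\label{ode-a}
\dot x_i=\sum_{j\ne i}\frac1{x_i-x_j}\quad\text{on}\quad W_N^A:=\{x_1>\ldots>x_N\}.
\end{equation}
For $B_N$ we take the roots $e_i\pm e_j$ ($i<j$) with multiplicity $1$ and the roots $e_i$ with multiplicity $\nu>0$.
Then $\gamma=N(N+\nu-1)$, and (\ref{ode}) becomes
\begin{equation}\label{ode-b}
\dot x_i=\sum_{j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)+\frac\nu{x_i}
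\quad\text{on}\quad W_N^B:=\{x_1>\ldots>x_N>0\}.
\end{equation}
For $D_N$ we take the roots $e_i\pm e_j$ ($i<j$) with multiplicity $1$. Then $\gamma=N(N-1)$, and (\ref{ode}) becomes
\begin{equation}\label{ode-d}
\dot x_i=\sum_{j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)
\quad\text{on}\quad W_N^D:=\{x_1>\ldots>x_{N-1}>|x_N|\}.
\end{equation}
All three chambers contain $(N,N-1,\ldots,1)$. Theorems 2.8, 3.7, and 4.6 of \cite{VW2} are thus special cases of
Theorem \ref{main}:

\begin{theorem}\label{abd}
Let $N\ge2$ and $\nu>0$, and consider one of the ODEs (\ref{ode-a}), (\ref{ode-b}), (\ref{ode-d}) with its chamber $W$.
Each $x_0\in\overline W$ is the starting point of exactly one continuous function $x:[0,\infty[\to\overline W$ which
lies in $W$ and satisfies this ODE for all $t>0$.
\end{theorem}

We finally recover Corollary 4.7 of \cite{VW2}. It shows that the positivity of the multiplicities cannot be dropped in general.

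\begin{corollary}
Let $N\ge2$, $\nu=0$, and $x_0\in\overline{W_N^B}$. If $x_{0,N}>0$, then there is exactly one continuous function on
$[0,\infty[$ with start in $x_0$ which lies in $W_N^B$ and satisfies (\ref{ode-b}) for all $t>0$.
If $x_{0,N}=0$, then there is none.
\end{corollary}

\begin{proof}
For $\nu=0$ the equations (\ref{ode-b}) and (\ref{ode-d}) agree, and $W_N^B=\{x\in W_N^D:\ x_N>0\}$.
So the only candidate is the solution $x$ of type D from Theorem \ref{abd}, and we have to decide whether $x_N(t)>0$
for all $t>0$. On $]0,\infty[$ we have $\dot x_N=-a\,x_N$ with the continuous function
$a:=\sum_{j<N}2/(x_j^2-x_N^2)>0$. Hence
\[
x_N(t)=x_N(s)\exp\Bigl(-\int_s^ta(r)\,dr\Bigr)\qquad(0<s<t).
\]
If $x_{0,N}>0$, then a small $s$ gives $x_N(t)>0$. If $x_{0,N}=0$, then $|x_N(t)|\le|x_N(s)|\to0$ as $s\downarrow0$,
and so $x_N(t)=0$.
\end{proof}

\end{document}
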